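# The Value of User Data for Product Adoption in Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the LT-C model of Bhagat, Goyal and Lakshmanan, each user has a personal probability of adopting a product, a probability of promoting it as a non-adopter, and a rating. Without user logs, a marketer may know only how these parameters are distributed over the population. We ask how much adoption this costs. We assume that the network is known and that users draw their parameters independently from one fixed distribution with positive mean adoption probability. Let $T\in[0,1]$ be a user's expected endorsement, with mean $t\in(0,1)$ and essential supremum $M$.

We determine the largest factor, over all networks with $n$ users, by which knowing everyone's parameters improves the best $k$ seeds. Let $N=\ln(n/k)\to\infty$. If $T$ takes only the values 0 and 1, the factor is $\Theta(N^2)$, and when $1/t$ is an integer the leading constant is $(1-t)/(8t\ln(1/t))$. For every other distribution the factor is $N^{\gamma+o(1)}$, where $\gamma=\ln(M/t)/\ln(1/t)\le1$. The same orders of growth give the factor of extra seeds needed to make up for the missing data.

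**General Terms:** Algorithms, Theory.

**Keywords:** Product adoption, Value of information, Viral marketing.

## 1. INTRODUCTION

A viral marketing campaign uses two kinds of data: who listens to whom, and how each person reacts to the product. The LT-C model of Bhagat et al. [3] makes the second kind explicit. An influenced user may adopt and rate the product, or she may *tattle*, promoting or inhibiting it without adopting. The parameters governing her behavior, which we call her *profile*, are learned from her past activity.

Such logs are often unavailable. For two of their three datasets, Bhagat et al. draw missing parameters from fitted distributions. On the third, they report that doing so changes the coverage little. This suggests a question: *how much better can a marketer do by knowing every profile than by knowing only their distribution?*

**Example 1.** Half of all users are fans, who always endorse the product fully, and the others never endorse it. Everyone has the same adoption probability. The network consists of many equal, large stars. A marketer with logs seeds a center who is a fan. She does about twice as well as a marketer without logs. □

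**Example 2.** The population is the same, but the network consists of many binary trees with edge weights 1. A root reaches one user per level on average. In a few trees the fans happen to line up, and the root reaches far more. Only the marketer with logs can find these trees, and her advantage grows with the network. □

The trivial bound on the advantage is $n/k$. One might expect overlapping audiences and cycles to permit much larger advantages than trees do. We show that they do not.

Throughout, profiles are independent and identically distributed, the mean adoption probability is positive, and $N=\ln(n/k)\to\infty$. A user's expected endorsement $T$ has mean $t\in(0,1)$ and essential supremum $M$. We call the population *polarized* if $T\in\{0,1\}$ almost surely, and we put

$$\kappa=\frac{1-t}{t\ln(1/t)},\qquad \gamma=\frac{\ln(M/t)}{\ln(1/t)}\in[0,1].$$

**Table 1: Worst-case advantage from knowing all profiles**

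| Population | Advantage |
|---|---|
| Polarized, $1/t$ an integer | $(\kappa/8+o(1))N^2$ |
| Polarized, any $t$ | $\Theta(N^2)$ |
| Not polarized | $N^{\gamma+o(1)}$ |

Our contributions are as follows.

- We prove the upper bounds in Table 1 for all weighted directed networks (Sections 3.4 and 3.5).
- We show that polylogarithmically many times more seeds, chosen without logs, nearly match the fully informed optimum (Section 3.6).
- We prove matching lower bounds for every population. In particular, no population has an exponent strictly between 1 and 2 (Section 4.1).
- We show that optimizing against one random draw of the profiles, rather than their means, can lose a factor $\Omega(\sqrt{n/\ln n})$ (Section 4.2).

Section 2 discusses earlier work and Section 5 concludes.

## 2. BACKGROUND AND RELATED WORK

**Background.** Kempe et al. [10] showed that the Linear Threshold (LT) model is equivalent to reachability in a random graph where each node keeps at most one incoming edge. We use the following consequence [5, 7]. The probability that a seed set $S$ activates $v$ is the total weight of the simple paths that end at $v$ and meet $S$ exactly in their first vertex. Here the weight of a path is the product of its edge weights. Bhagat et al. [3] added colors and ratings to LT, and showed that expected adoption remains monotone and submodular.

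**Related Work.** The closest question is that of Akbarpour et al. [2], who show that on large classes of random networks a few extra random seeds match optimal targeting. We borrow their idea of pricing information in seeds. Eckles et al. [6] bound the number of network queries needed for seeding, and Wei and Spencer [14] experiment with seeds optimized against a sampled network. All three concern information about links, whereas our network is known and arbitrary.

Chen et al. [4] show that, in their negative-opinion model, not knowing one global quality parameter can cost a factor of order $\sqrt{n/k}$. Adaptivity gaps, such as that of Peng and Chen [13], measure the value of feedback from seeds already chosen. Our informed marketer sees all $n$ profiles before choosing. We know of no earlier nontrivial bound on her advantage.

Several ideas come from probability theory. On a regular tree, the spread to a given level is a multiplicative cascade [9], for which Liu [11] obtained stretched-exponential tails. The exponent $\gamma$ is the one that arises there. Our lower bound for polarized populations rests on large deviations of critical branching processes (see [12]); we prove the estimates we need. Our main work is to show that these tree rates bound every network.

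Lemma 3 is a variant of the tree-graph inequality of Aizenman and Newman [1]. Their inequality gives tails on the scale of the *square* of the mean cluster size, which is too weak here. The LT normalization lets us make the scale linear in the mean. The reduction to disjoint paths in Lemma 5 is in the spirit of the upper-tail methods surveyed in [8].

## 3. PROPOSED FRAMEWORK

A network $G$ has $n$ users and weights $w_{u,v}\ge0$ with $\sum_u w_{u,v}\le1$ for every $v$. A *path* $P=(P_0,\dots,P_\ell)$ is always simple and directed. It has length $|P|=\ell\ge0$ and weight $w(P)=\prod_{i<\ell}w_{P_i,P_{i+1}}$. For all $s$, $v$ and $\ell$,

$$\sum_{P\text{ from }s\text{ to }v}w(P)\le1,\qquad \sum_{P\text{ ending at }v,\ |P|=\ell}w(P)\le1. \tag{1}$$

The first sum is an LT activation probability. The second bound follows by induction on $\ell$.

### 3.1 LT-C Model with Unknown Profiles

Scale ratings to $[0,1]$. User $v$ has a profile $(\lambda_v,\mu_v,r_v)\in[0,1]^3$. On becoming active, she adopts with probability $\lambda_v$ and posts the rating $r_v$. Otherwise she promotes (rating 1) with probability $\mu_v$, or inhibits (rating 0). These three outcomes are her possible *colors*.

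Seeds are active initially and are colored by the same rule. Any other user $v$ becomes active when the ratings of her active in-neighbors, weighted by $w_{u,v}$, sum to at least her threshold. Thresholds are independent and uniform on $[0,1]$.

Let $\sigma(S)$ be the expected number of adopters from seed set $S$, given the profiles. Define

$$T_v=\lambda_vr_v+(1-\lambda_v)\mu_v,\qquad z(P)=w(P)\,T_{P_0}\cdots T_{P_{\ell-1}}\,\lambda_{P_\ell}.$$

**Lemma 1.** *$\sigma(S)$ is the sum of $z(P)$ over the paths that meet $S$ exactly in their first vertex.*

PROOF. Draw all colors in advance. The process is then LT, with each $w_{u,v}$ multiplied by the rating that $u$ would post. Apply the path formula of Section 2, multiply by the indicator that the last vertex adopts, and average over colors. The vertices of a path are distinct, so the expectation factorizes. □

The profiles are drawn independently from a fixed *population* distribution. Let $a=\mathbb E\lambda_v>0$, $t=\mathbb ET_v\in(0,1)$, $M=\operatorname{ess\,sup}T_v$, $\rho=1/t$ and $\nu=\rho-1$. Thus $\kappa=\nu/\ln\rho$. Write

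$$\bar\sigma(S)=\mathbb E\sigma(S),\qquad Z_s=\sigma(\{s\}),\qquad h(s)=\mathbb EZ_s,\qquad \varphi(P)=\mathbb Ez(P)=a\,w(P)\,t^{|P|}.$$

By Lemma 1, $\bar\sigma$ is $a$ times the LT spread with weights $tw_{u,v}$, so it needs no individual data. From (1),

$$\sum_{|P|=\ell}\varphi(P)\le nat^\ell,\qquad \sum_{P:\,P_i=u}\varphi(P)\le t^ih(u). \tag{2}$$

### 3.2 The Value of User Data

The informed and uninformed optima are

$$\mathrm{INF}_k=\mathbb E\max_{|S|=k}\sigma(S),\qquad U_k=\max_{|S|=k}\bar\sigma(S).$$

**Problem 1 (Value of User Data).** *Given a population, determine $\Gamma(n,k)$, the supremum of $\mathrm{INF}_k/U_k$ over networks with $n$ users.*

All asymptotics are for $N=\ln(n/k)\to\infty$ and are uniform over $k$ and the network. Implicit constants depend only on the population.

Let $\operatorname{top}_k(X)$ be the sum of the $k$ largest entries of a nonnegative vector $X$, or of all entries if there are fewer. By Hölder's and Jensen's inequalities,

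$$\mathbb E\operatorname{top}_k(X)\le k\Big(\frac1k\sum_s\mathbb EX_s^m\Big)^{1/m}\qquad(m\ge1). \tag{3}$$

For $\theta\ge a$, call a network *$\theta$-bounded* if it has at most $n$ users and $h(u)\le\theta$ for all $u$. We first reduce to such networks.

**Lemma 2.** *For $1\le K<n$, let $S_K$ consist of $K$ users with the largest $h$, and let $\theta$ be the largest value of $h$ outside $S_K$. Let $Z'$ be the vector of single-seed spreads in the $\theta$-bounded network $G-S_K$. Then:*

*(a) $\mathrm{INF}_k\le\bar\sigma(S_K)+\mathbb E\operatorname{top}_k(Z')$.*

*(b) $K\theta\le\bar\sigma(S_K)/(1-t)$.*

*(c) If $K=k\lceil N\rceil$, then $\bar\sigma(S_K)\le\lceil N\rceil U_k$ and $k\theta\le(1+o(1))U_k$.*

PROOF. (a) By monotonicity, $\sigma(S)\le\sigma(S\cup S_K)$. A path counted on the right is either counted in $\sigma(S_K)$, or starts in $S$ and avoids $S_K$.

(b) Cut each path starting in $S_K$ at its last vertex in $S_K$. By (1), the prefixes of length $i$ contribute a factor of at most $t^i$. Hence $K\theta\le\sum_{s\in S_K}h(s)\le\bar\sigma(S_K)/(1-t)$.

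(c) The first bound holds because $\bar\sigma$ is subadditive, by Lemma 1. For the second, let $S$ be a uniform $k$-subset of $S_K$. Then $\bar\sigma(S)$ is at least $\sum_{s\in S}h(s)$ minus, for each ordered pair $s\ne s'$ in $S$, the $\varphi$-weight of the paths from $s$ through $s'$. A given pair lies in $S$ with probability at most $(k/K)^2$. By (2), for large $N$,

$$U_k\ge\frac kK\Big(1-\frac kK\cdot\frac t{1-t}\Big)\sum_{s\in S_K}h(s)\ge(1-o(1))k\theta.\qquad\square$$

### 3.3 A Moment Inequality

Let $(B_v,A_v)$ be independent, identically distributed pairs of bits, with $\mathbb EB_v=p\in(0,1)$ and $\mathbb EA_v=q$. The two bits of a pair may be dependent. Put $I_P=B_{P_0}\cdots B_{P_{\ell-1}}A_{P_\ell}$. Every path counts as a suffix of itself.

**Lemma 3.** *Let $f,\hat f\ge0$ be functions on paths such that, for every $Q$, the sum of $f(P)$ over paths $P$ with suffix $Q$ is at most $\hat f(Q)$. Then*

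$$\mathbb E\sum_{P^1,\dots,P^m}\prod_{j}f(P^j)I_{P^j}\le\sum_{Q^1,\dots,Q^m}\prod_{j}q\,p^{|Q^j|}\Big(f(Q^j)+\big(\tfrac1p-1\big)\hat f(Q^j)\,\mathbf 1[Q^j_0\in W_{j-1}]\Big),$$

*where $W_j$ is the set of vertices of $Q^1,\dots,Q^j$. The left sum is over tuples with distinct last vertices. If $A_v=B_v$, it may be taken over all tuples.*

PROOF. Fix a vertex set $W$, and let $d(Q)$ count the vertices of $Q$ in $W$. The suffixes of $P$ that start in $W$ have $d$-values $1,\dots,d(P)$, and

$$p^{d(P)}+\big(\tfrac1p-1\big)\sum_{i=1}^{d(P)}p^i=1.$$

Multiply this identity by $f(P)I_P$, and use $I_P\le I_Q$ for each suffix $Q$. Summing over the paths ending at $v$ gives

$$\sum_{P\text{ ending at }v}f(P)I_P\le\sum_{Q\text{ ending at }v}\Big(f(Q)+\big(\tfrac1p-1\big)\hat f(Q)\mathbf 1[Q_0\in W]\Big)p^{d(Q)}I_Q. \tag{4}$$

Fix the last vertices $v_1,\dots,v_m$. Apply (4) to the $m$ factors in turn, with $W=W_{j-1}$ in the $j$th. A vertex that lies on $r\ge1$ of the resulting paths contributes $p^{r-1}$ times a product of its bits.

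If it is the last vertex of none of them, the expectation of this contribution is $p^r$. If it is the last vertex of exactly one, the expectation is at most $qp^{r-1}$. If $A_v=B_v$, the expectation is always $p^r$, and $q=p$. By independence, the product over vertices is at most $\prod_jqp^{|Q^j|}$. Now sum over $v_1,\dots,v_m$. □

### 3.4 Arbitrary Populations

We bound the right side of Lemma 3 by summing in two directions. Summing forward from a seed controls configurations of a given depth. Summing backward shows that few seeds have deep configurations.

**Lemma 4.** *For $\epsilon\in(0,1)$ there is $C=C(\epsilon,t)$ such that, in every $\theta$-bounded network and for every integer $m\ge1$,*

$$\sum_s\mathbb E(Z_s-m)_+^m\le Cn\,(m!)^2\Big(\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\kappa\theta}2\Big)^m.$$

PROOF. *Step 1: diagrams.* Given the profiles, draw independent bits $B_v$ and $A_v$ with means $T_v$ and $\lambda_v$. Let $Y_s=\sum_{P\text{ from }s}w(P)I_P$. Then $Z_s$ is a conditional expectation of $Y_s$, so by Jensen's inequality it suffices to treat $Y_s$.

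By (1), each last vertex contributes at most 1 to $Y_s$. Hence $(Y_s-m)_+^m$ is at most the part of the expansion of $Y_s^m$ with distinct last vertices. We apply Lemma 3 with $f(P)=w(P)\mathbf 1[P_0=s]$ and $\hat f=w$, which (1) permits.

To describe the result, define a *diagram of order $m$ at $s$* as a sequence of $m$ paths. Each path is either *free*, and starts at $s$, or is *attached* to a specified position on an earlier path, and starts at the vertex in that position. The diagram's weight is the product of the $\varphi$-values of its paths, times $\nu$ for each attached path. Lemma 3 shows that $\mathbb E(Y_s-m)_+^m$ is at most the total weight of these diagrams.

Position $i$ on a free path has *level* $i$. On an attached path, it has level $i$ plus the level of the position of attachment. The *depth* of a diagram is its largest level. A diagram is *connected* if only its first path is free.

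Let $F_{u,d}(x)$ be the exponential generating function, by order, of the weights of connected diagrams at $u$ of depth at most $d$. Set $F_{u,-1}=0$. By the exponential formula, all diagrams at $u$ of depth at most $d$ have generating function $\exp F_{u,d}$. Removing the first path of a connected diagram leaves a set of connected diagrams at each of that path's positions. Therefore

$$F_{u,d}(x)=\int_0^x\sum_{Q\text{ from }u,\ |Q|\le d}\varphi(Q)\exp\Big(\nu\sum_{i=0}^{|Q|}F_{Q_i,d-i}(y)\Big)dy. \tag{5}$$

*Step 2: forward bound.* Fix an integer $D\ge0$ and put

$$\beta=\frac{(1+\epsilon)\nu\theta}2,\qquad D_0=\Big\lceil\frac2{\epsilon\ln(1+\epsilon)}\Big\rceil,\qquad x_D=\frac{1-\epsilon}{\beta(D+D_0)}.$$

For $0\le d\le D$ and $0\le x\le x_D$, let $g_d(x)=(1+\epsilon)\theta x/(1-\beta dx)$. In this range $1-\beta dx\ge\epsilon$, so $\nu g_d\le2/(\epsilon D_0)\le\ln(1+\epsilon)$. Since $g_d$ increases with $d$, comparison with an integral gives $\nu\sum_{j<d}g_j\le-2\ln(1-\beta dx)$. Thus

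$$\exp\Big(\nu\sum_{j=0}^dg_j(x)\Big)\le\frac{1+\epsilon}{(1-\beta dx)^2}=\frac{g_d'(x)}\theta\le\Lambda:=\frac2{\epsilon^2}. \tag{6}$$

Iterate (5) starting from the zero functions. The $r$th iterate counts diagrams whose chains of attachments have at most $r$ paths, so the iterates increase to $F$. By (6) and $h(u)\le\theta$, each iteration preserves the bound by $g$. Hence $F_{u,d}\le g_d$ on $[0,x_D]$, and every exponential in (5) is at most $\Lambda$ there.

*Step 3: backward bound.* Let $\Delta_{u,d}=F_{u,d}-F_{u,d-1}\ge0$. Subtract two instances of (5), using $e^b-e^{b'}\le e^b(b-b')$, to get

$$\Delta_{u,d}(x)\le\Lambda\int_0^x\sum_{Q\text{ from }u,\ |Q|\le d}\varphi(Q)\Big(\mathbf 1[|Q|=d]+\nu\sum_{i=0}^{|Q|}\Delta_{Q_i,d-i}(y)\Big)dy.$$

Let $\Psi(x)=\max_{0\le d\le D}t^{-d}\sum_u\Delta_{u,d}(x)$. Summing over $u$ and using both parts of (2) gives

$$\Psi(x)\le\Lambda\int_0^x\big(na+\nu\theta(D+1)\Psi(y)\big)dy.$$

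We have $\nu\theta(D+1)x_D\le2$ and $ax_D\le\theta x_D\le2/\nu$. Grönwall's inequality gives $\Psi(x_D)\le2\Lambda e^{2\Lambda}n/\nu$.

*Step 4: summing over depths.* The diagrams at $s$ of depth exactly $D$ have generating function $e^{F_{s,D}}-e^{F_{s,D-1}}$. At $x_D$ this is at most $e^{1/\nu}\Delta_{s,D}(x_D)$, because $g_D\le1/\nu$. Its coefficients are nonnegative. So, summed over $s$, the diagrams of order $m$ and depth $D$ weigh at most $C_1nt^Dm!\,x_D^{-m}$, with $C_1=C_1(\epsilon,t)$. Finally,

$$\sum_{D\ge0}t^D(D+D_0)^m\le t^{-D_0-1}\int_0^\infty t^yy^m\,dy=\frac{t^{-D_0-1}\,m!}{(\ln\rho)^{m+1}}.$$

Since $\beta/\ln\rho=(1+\epsilon)\kappa\theta/2$, the lemma follows. □

From now on, $m=\lceil N/2\rceil$.

**Theorem 1.** *For every population with $a>0$ and $0<t<1$, we have $\Gamma(n,k)\le(\kappa/8+o(1))N^2$.*

PROOF. We have $(Cn/k)^{1/m}\to e^2$ and $(m!)^{2/m}\sim N^2/(4e^2)$. Also $m=o(\theta N^2)$, since $\theta\ge a$. Apply (3) to $(Z_s-m)_+$, use Lemma 4, and let $\epsilon$ be arbitrarily small. This shows that $\theta$-bounded networks satisfy

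$$\mathbb E\operatorname{top}_k(Z)\le(\kappa/8+o(1))\,k\theta N^2. \tag{7}$$

Now apply parts (a) and (c) of Lemma 2. □

### 3.5 Populations That Are Not Polarized

If $T$ can lie strictly between 0 and 1, endorsements fade along a path. Once they have faded enough, the remaining users on the path can be replaced by their averages.

**Lemma 5.** *If the population is not polarized, then $\theta$-bounded networks satisfy $\mathbb E\operatorname{top}_k(Z)=O(k\theta N^\gamma\ln^2N)$.*

PROOF. *Step 1: discarding paths.* Call $u$ *hot* if $Z_u>\theta N^3$. For large $N$, a hot user satisfies $Z_u\le\theta N^3\big(2(Z_u-m)/(\theta N^3)\big)^m$. Lemma 4 with $\epsilon=1/2$ then gives

$$\mathbb E\sum_{u\text{ hot}}Z_u\le k\theta N^3\,(O(1/N))^m.$$

Let $L=\lceil N/\ln\rho\rceil$. Call a path *regular* if it has length at most $L$ and no hot vertex. By (2), the paths longer than $L$ have total expected $z$-weight $O(k\theta)$. By (1), the other irregular paths have total $z$-weight at most $(L+1)\sum_{u\text{ hot}}Z_u$, whose expectation is $o(k\theta)$.

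Let $X_s$ be the $z$-weight of the regular paths from $s$. By (3), it suffices to prove that $\|X_s\|_m:=(\mathbb EX_s^m)^{1/m}=O(\theta N^\gamma\ln^2N)$ for each $s$.

*Step 2: averaging the tails.* For a path $P$ of length $\ell$, let $\tau(P)$ be the least $i\le\ell$ with $T_{P_0}\cdots T_{P_{i-1}}\le N^{-7}$, or $\ell$ if there is none. The *head* of $P$ consists of the $P_i$ with $i<\tau$, and its *tail* of those with $\tau\le i<\ell$.

Fix $u$. By (1), the paths from $s$ with $u$ in their tail have $z$-weight at most $N^{-7}Z_u$. The regular ones among them therefore have $z$-weight at most $\theta N^{-4}$.

Call a tuple of paths *separated* if no path's tail meets another path of the tuple. Suppose $X_s\ge\theta$, and sample $m$ regular paths from $s$ independently, with probabilities $z(P)/X_s$. They fail to be separated with probability at most $m^2(L+1)N^{-4}$, which is below $1/2$ for large $N$. Dropping regularity and bounding $\lambda$ by 1, we obtain in all cases

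$$X_s^m\le\theta^m+2\sum_{\substack{P^1,\dots,P^m\text{ from }s\\ \text{separated}}}\ \prod_j\Big(w(P^j)\prod_{i<|P^j|}T_{P^j_i}\Big).$$

Split this sum according to the values $\tau(P^j)$. The paths and these values determine whether the tuple is separated. The event that these values occur depends only on the profiles of head vertices. In a separated tuple, each tail vertex occurs once and lies in no head, so in expectation its factor $T$ may be replaced by $t$. Hence

$$\mathbb EX_s^m\le\theta^m+2\,\mathbb EH^m,\qquad H=\sum_{P\text{ from }s}w(P)\,t^{|P|-\tau(P)}\prod_{i<\tau(P)}T_{P_i}. \tag{8}$$

*Step 3: bounding the heads.* Let $\delta=1/(7\ln N)$. For $j=\max(\tau(P)-1,0)$, the product $\pi=\prod_{i<j}T_{P_i}$ exceeds $N^{-7}$, so $\pi\le e\pi^{1+\delta}$. Summing over all possible $j$ gives

$$H\le e\rho\sum_{P\text{ from }s}\ \sum_{j=0}^{|P|}w(P)\,t^{|P|-j}\prod_{i<j}T_{P_i}^{1+\delta}. \tag{9}$$

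Since the population is not polarized, $\eta=-\mathbb E[T\ln T]/t$ is positive. Put $p=\mathbb ET^{1+\delta}$ and $\zeta=\eta\delta/4$. The derivative of $\ln\mathbb ET^{1+\delta}$ at $\delta=0$ is $-\eta$, so $p\le te^{-2\zeta}$ for large $N$.

Let $b=\lceil\log_\rho(m/\zeta)\rceil=O(\ln N)$. The terms of (9) with $j\le b$ total $O(b\theta(M/t)^b)$. In each other term, bound the first $b$ factors by $M$ and let $Q=(P_b,\dots,P_{j-1})$. Thus

$$H\le O\big(b\theta(M/t)^b\big)+e\rho^2H',\qquad H'=\sum_Qf(Q)\prod_{u\in Q}T_u^{1+\delta},$$

where we define

$$f(Q)=M^b\!\!\!\sum_{\substack{P\text{ from }s\\ (P_b,\dots,P_{b+|Q|})=Q}}\!\!\!w(P)\,t^{|P|-b-|Q|},\qquad \hat f(Q)=M^b\!\!\sum_{P\text{ with prefix }Q}\!\!w(P)\,t^{|P|-|Q|}.$$

These functions satisfy the hypothesis of Lemma 3. Indeed, when $f$ is summed over the paths with suffix $Q$, each $P$ containing $Q$ appears at most once. Cutting $P$ at $Q_0$ and applying (1) gives the bound $\hat f(Q)$.

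Replace $T_u^{1+\delta}$ by a bit $B_u=A_u$ with that conditional mean. By Jensen's inequality and Lemma 3,

$$\mathbb E(H')^m\le\sum_{Q^1,\dots,Q^m}\prod_jp^{|Q^j|}\big(f(Q^j)+\hat f(Q^j)\mathbf 1[Q_0^j\in W_{j-1}]\big). \tag{10}$$

Using $p\le te^{-2\zeta}$ and summing a geometric series in $|Q|$, we find positive numbers $\alpha=O(\theta(M/t)^b/\zeta)$ and $\hat\alpha=O(\theta M^b/\zeta)$ such that

$$\sum_Qp^{|Q|}e^{\zeta(|Q|+1)}f(Q)\le\alpha,\qquad \sum_{Q\text{ from }u}p^{|Q|}e^{\zeta(|Q|+1)}\hat f(Q)\le\hat\alpha\quad\text{for all }u.$$

We claim that if the earlier paths cover at most $y$ vertices, then the sum over the last $j\le m$ paths in (10) is at most $(\alpha+\hat\alpha(y+m/\zeta))^j$. This is clear for $j=0$. For the induction step, the next path $Q$ raises $y$ by at most $|Q|+1$. This multiplies the bound for the remaining $j-1$ paths by at most

$$(1+\zeta(|Q|+1)/m)^m\le e^{\zeta(|Q|+1)}.$$

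The sum over $Q$ then contributes at most $\alpha+\hat\alpha y$, which proves the claim.

Taking $y=0$ and using $m/\zeta\le\rho^b$ gives $\|H'\|_m=O(\theta(M/t)^b/\zeta)$. Finally, $(M/t)^b=\rho^{\gamma b}=O((N\ln N)^\gamma)$ and $1/\zeta=O(\ln N)$. By (8), $\|X_s\|_m=O(\theta N^\gamma\ln^2N)$. □

**Theorem 2.** *If $a>0$, $0<t<1$ and the population is not polarized, then $\Gamma(n,k)=O(N^\gamma\ln^2N)$.*

PROOF. Combine Lemma 5 with parts (a) and (b) of Lemma 2 for $K=k$. □

### 3.6 Choosing Seeds without Logs

A marketer without logs can rank users by $h$ and seed more of them.

**Theorem 3.** *Let $a>0$ and $0<t<1$. Put $\Phi=N^2$ for a polarized population, and $\Phi=N^\gamma\ln^2N$ otherwise. There is a constant $C$, depending only on the population, such that for large $N$, every network and every $\epsilon\in(0,1)$,*

$$\bar\sigma(S_K)\ge(1-\epsilon)\,\mathrm{INF}_k\qquad\text{for }K=\min(n,\lceil Ck\Phi/\epsilon\rceil).$$

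PROOF. If $K=n$, then $S_K$ contains every user and the claim follows from monotonicity. Otherwise, parts (a) and (b) of Lemma 2, with (7) or Lemma 5, give $\mathrm{INF}_k\le(1+O(k\Phi/K))\,\bar\sigma(S_K)$. □

## 4. WORST-CASE EVALUATION

We now evaluate both marketers on explicit networks. All edges in this section have weight 1.

### 4.1 Matching Lower Bounds

**Theorem 4.** *Let $a>0$ and $0<t<1$. There are networks with $n$ users in which $\mathrm{INF}_k\ge k\,\Gamma_0\max_uh(u)$, where*

*(a) $\Gamma_0=N^{\gamma-o(1)}$ for every population;*

*(b) $\Gamma_0=\Omega(N^2)$ if the population is polarized;*

*(c) $\Gamma_0=(\kappa/8-o(1))N^2$ if it is polarized and $\rho=1/t$ is an integer.*

PROOF. Let $n_i=\rho^i$ if $\rho$ is an integer. Otherwise let $n_i$ be the largest power of two not exceeding $\rho^i$. Put $e_i=n_it^i\in(1/2,1]$.

Build a tree directed away from its root, in which each vertex on level $i<D$ has $n_{i+1}/n_i$ children, and each vertex on level $D$ has $D^2$ leaf children. It has $O(D^2\rho^D)$ vertices. Every vertex satisfies $h(u)\le\chi a(D+1+tD^2)$, where $\chi=1$ for integer $\rho$ and $\chi=2$ otherwise.

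Form $k$ groups of $\lfloor n/k\rfloor$ users. Fill each group with as many disjoint copies of the tree as fit, and leave all other users isolated.

In a given tree, let $R_i$ be the sum, over vertices on level $i$, of the product of $T$ over their proper ancestors. Given the profiles on levels $0,\dots,D-1$, which determine $R_D$, the root has expected spread at least $atD^2R_D$. Suppose that $D\to\infty$ and

$$\Pr[R_D\ge x]\cdot\frac{e^N}{D^2\rho^D}\to\infty. \tag{11}$$

Then each group contains a tree with $R_D\ge x$ with probability $1-o(1)$. Seeding one such root per group gives $\Gamma_0\ge(1-o(1))x/\chi$. It remains to choose $D$ and $x$.

(a) If $M=t$, then $\gamma=0$ and a network without edges suffices. Otherwise fix $M'\in(t,M)$, so that $\Pr[T\ge M']>0$. Take the largest $D$ with $\rho^D\le cN$.

Levels $0,\dots,D-1$ contain at most $cN/\nu$ vertices. For a small constant $c$, they all have $T\ge M'$ with probability at least $e^{-N/2}$. Thus (11) holds with

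$$x=\tfrac12(M'/t)^D=\Omega\big(N^{\ln(M'/t)/\ln\rho}\big).$$

Now let $M'$ tend to $M$.

(b) Here $R_i$ counts the vertices reached on level $i$. Suppose $R_i\ge e_ii^2$, and select $\lceil e_ii^2\rceil$ of them. If at least $te_i(i+1)^2$ of the selected vertices have $T=1$, then $R_{i+1}\ge e_{i+1}(i+1)^2$.

This asks a binomial variable with standard deviation $\Theta(i)$ to exceed its mean by $O(i)$. By the central limit theorem, it has probability at least some constant $q\in(0,1)$ for all $i\ge i_0$. Choose $i_0$ so that also $\rho^{i_0}\ge i_0^2$. The starting event at level $i_0$ then has positive probability. Hence $\Pr[R_D\ge D^2/2]=\Omega(q^D)$, and (11) holds with $D=\lfloor N/(2\ln(\rho/q))\rfloor$ and $x=D^2/2$.

(c) Now $(R_i)$ is a branching process with offspring mean 1 and variance $\nu$, so $R_J$ has mean 1 and variance $J\nu$. Fix $0<c<\frac12\nu\ln\rho$. If $R_i\ge ci^2$, then $R_{i+J}$ stochastically dominates a sum of $\lceil ci^2\rceil$ independent copies of $R_J$.

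For fixed $J$ and $i\to\infty$, the probability that this sum reaches $c(i+J)^2$ tends to the probability that a standard normal variable exceeds $2\sqrt{cJ/\nu}$. As $J$ grows, this limit is $\exp(-(2c/\nu+o(1))J)$. Fix $J$ so large that it exceeds $\rho^{-J}$.

Start as in (b) from a large multiple of $J$, and multiply over blocks of $J$ levels. We get $\Pr[R_D\ge cD^2]=\Omega(\rho^{-D})$ for large multiples $D$ of $J$. Take the largest such $D$ with $D^3\rho^{2D}\le e^N$. Then $D\sim N/(2\ln\rho)$, and (11) holds with $x=cD^2$. Letting $c$ tend to $\frac12\nu\ln\rho$ gives

$$\Gamma_0\ge\Big(\frac{\nu}{8\ln\rho}-o(1)\Big)N^2.\qquad\square$$

Since $\bar\sigma(S)\le|S|\max_uh(u)$, we have $\Gamma(n,k)\ge\Gamma_0$. Together with Theorems 1 and 2, this establishes Table 1. The same inequality shows that an uninformed marketer needs $\Omega(k\Gamma_0)$ seeds on these networks to reach a constant fraction of $\mathrm{INF}_k$. So the exponents of $N$ in Theorem 3 are optimal.

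### 4.2 Drawing the Missing Parameters

Our uninformed marketer optimizes $\bar\sigma$. She could instead draw one synthetic profile per user, independently of the true ones, and choose the best seeds for that draw. The guarantees above do not extend to this procedure.

**Theorem 5.** *There are a polarized population and arbitrarily large networks for which, with $k=1$, the seed that is optimal for a synthetic draw has expected true spread $O(1)$, while $U_1=\Omega(\sqrt{n/\ln n})$.*

PROOF. Let $\lambda=1/2$, and let $(\mu,r)$ be $(1,1)$ or $(0,0)$ with equal probability. Take $\ell2^{\ell+1}$ disjoint copies of a path $u_\ell\to\dots\to u_0$ in which $u_0$ has $2^\ell$ leaf children. Then $n=\Theta(\ell4^\ell)$. Also $h(u_0)=\Theta(2^\ell)$, $h(u_\ell)=O(1)$, and $h(u)=O(2^\ell)$ for all $u$.

With probability at least $1-e^{-\ell}$, some copy has synthetic $T=1$ on its whole path. The optimal seeds for the draw are then exactly the vertices $u_\ell$ of such copies. The expected true spread is therefore $O(1+e^{-\ell}2^\ell)=O(1)$. □

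## 5. CONCLUSIONS AND FUTURE WORK

For independent, identically distributed LT-C profiles with $a>0$ and $0<t<1$, we determined the exponent of the worst-case value of user data. It is 2 when every user endorses fully or not at all, and it is $\gamma\le1$ otherwise. For instance, drawing $\lambda$ and $\mu$ independently from the Beta distributions fitted to Flixster in [3] gives a population that is not polarized and has $M=1$. Its worst-case factor is $(\ln(n/k))^{1+o(1)}$.

We have not determined the leading constant for polarized populations when $1/t$ is not an integer, or the lower-order factor in $N^{\gamma+o(1)}$. Our results also assume a common prior for all users. It would be useful to treat a marketer who knows the ratings but not the tattling parameters, and to allow correlated profiles among friends.
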